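\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\e}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\OCP}{(\textbf{OCP})}
\newcommand{\OCPs}{(\textbf{OCP}$_{\mathbf s}$)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Priming doses and drug holidays in the optimal control of chemotherapy:
weak epimutations can overturn the two-phase strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of the final tumor size in a model of healthy and cancer cells structured by drug resistance. Earlier work found a two-phase strategy, in which one waits and then gives maximal doses, and simulations suggested that it is robust to epimutations. We show that robustness can fail for every small epimutation rate $\beta$ and every final time larger than $C/\sqrt\beta$. The coefficients are monotone and the drug-free fitness has a single, interior peak. In the problem without healthy cells or state constraints, one-switch controls are optimal when $\beta=0$. Among tumors that respond and then relapse, we prove that these controls lose a factor $e^{c/\sqrt\beta}$ for a set of drug sensitivities which is open and dense in the uniform norm. In the complete problem, provided that the cytostatic drug and low cytotoxic doses are tolerated, we find open sets of tumors whose optimal cost is bounded away from zero when $\beta=0$, yet is at most $e^{-c/\sqrt\beta}$ when $\beta>0$. For every $N$, there is such an open set on which all controls of total variation at most $N$ fail.
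\end{abstract}

\section{Introduction}

This work starts from a question studied by Olivier and Pouchol~\cite{OP}, in the line of~\cite{PCLT,Lorz}. Healthy and cancer cells are structured by a continuous level of resistance, and one looks for the doses of a cytotoxic and a cytostatic drug which minimize the number of cancer cells at a final time $T$. When cells keep their phenotype, the strategy found in~\cite{PCLT} has two phases: competition first selects sensitive cells, and maximal doses are then given. For a simplified problem, it is proved in~\cite{OP} that each drug is switched on once and never switched off.

The question is whether this survives epimutations, modeled by diffusion in phenotype at a rate $\beta$. The simulations of~\cite{OP} display the same two phases, with a higher cost, and the strategy is described there as robust.

We prove that neither observation is a general property of the model. All our tumors satisfy monotonicity assumptions under which no dose gives an advantage to cells more sensitive than $x_0$, the phenotype selected without drugs. In the following statements $x_0$ is interior, $\beta>0$ is small and $T\geq C/\sqrt\beta$.
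\begin{itemize}
\item \emph{The one-switch structure fails generically} (Theorem~\ref{th:generic}). Consider the simplified problem, for tumors which respond and then relapse, and whose drug-free growth rate at equilibrium is nonincreasing beyond $x_0$. For an open and dense set of drug sensitivities, in the uniform norm, every one-switch control costs at least $e^{c/\sqrt\beta}$ times the optimum. This applies to arbitrarily small perturbations of the tumor of~\cite{OP}.
\item \emph{Epimutations can make a refractory tumor treatable} (Theorems~\ref{th:nogo} and~\ref{th:collapse}). If the phenotypes $x\geq x_0$ grow under maximal doses, the tumor stays above a fixed size for all controls when $\beta=0$, and for all escalating controls when $\beta>0$. Yet for an open set of such sensitivities, a low dose, a holiday and a second treatment bring it below $e^{-c/\sqrt\beta}$. This holds for the complete problem, under a tolerance assumption which the data of~\cite{OP} satisfy. It is impossible when $x_0$ is an endpoint.
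\item \emph{There is no universal bound on the number of treatment cycles} (Theorem~\ref{th:cycles}). Under the same tolerance assumption, for every $N$ there is an open set of tumors for which such a collapse is possible, but only with controls of total variation larger than $N$.
\end{itemize}

\paragraph{Weak mutations and novelty of the approach.}
Let $n$ be the density of cancer cells and $d$ the decreasing function which measures their response to competition. Selection ranks phenotypes according to $(\log n)/d$, whereas diffusion levels out $\log n$. We exploit this mismatch. A low \emph{priming} dose lets a resistant clone hold down the cells near $x_0$, and epimutations keep those cells at nearly the same depth. When the drug is withdrawn, the ones with larger $d$ recover first. The tumor thus becomes \emph{more sensitive than if it had never been treated}.

We work in the Hamilton--Jacobi limit of~\cite{DJMP,PB}, in the variational form used by Calvez and Lam~\cite{CL}. The uniqueness of the limit and the monotonicity of the competition term in a constant environment are known from~\cite{PB,CL}; we adapt these ideas to our setting. The same limit was used for periodic environments in~\cite{MPS}, and for extinction in piecewise constant environments in~\cite{CEM}. In those works the environment is prescribed, while we also need bounds valid for whole classes of controls. That cell turnover matters for intermittent therapy was observed in~\cite{Strobl}, and the construction in Theorem~\ref{th:cycles} is akin to the effect of nonlinear responses to fluctuating competition in ecology~\cite{AM}. To our knowledge, the overshoot of sensitivity and its consequences for optimal control are new.

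\paragraph{Outline of the paper.}
Section~\ref{sec:model} presents the model and earlier results. The limit of weak epimutations is derived in Section~\ref{sec:limit}, and priming is analyzed in Section~\ref{sec:priming}. Sections~\ref{sec:simple} and~\ref{sec:full} treat the simplified and the complete problem. Perspectives and conclusions follow in Sections~\ref{sec:persp} and~\ref{sec:concl}.

\section{Model and Optimal Control Problems}\label{sec:model}

\subsection{The Model}

As in~\cite{OP}, the densities $n_H$ and $n_C$ of healthy and cancer cells solve
\begin{equation}\label{eq:model}
\partial_t n_i=\Big[\frac{r_i(x)}{1+\alpha_iu_2(t)}-d_i(x)I_i(t)-u_1(t)\mu_i(x)\Big]n_i+\beta_i\,\partial_{xx}n_i,\qquad i=H,C,
\end{equation}
for $x\in[0,1]$, with Neumann conditions when $\beta_i>0$. Here
\[
\rho_i=\int_0^1n_i\,dx,\qquad I_H=a_{HH}\rho_H+a_{HC}\rho_C,\qquad I_C=a_{CC}\rho_C+a_{CH}\rho_H .
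\]
The constants are nonnegative, with $a_{HH},a_{CC}>0$. The functions $r_i,d_i>0$, $\mu_i\geq0$ and the positive initial data are Lipschitz. A \emph{control} is a measurable pair with $0\leq u_j\leq u_j^{max}$.

We drop the index $C$ from $n,\rho,I,r,d,\mu,\beta$, and we set
\[
\e=\sqrt{\beta},\quad u=u_1,\quad v=\frac1{1+\alpha_Cu_2}\in[v_0,1],\quad w=\frac uv,\quad R=\frac rd,\quad m=\frac\mu d,
\]
where $v_0$ corresponds to $u_2^{max}$. The cancer cells then obey
\[
\partial_tn=\e^2\partial_{xx}n+an,\qquad a=d\,(F-I),\qquad F=vR-um .
\]
Integration of~\eqref{eq:model} shows that $\rho$ is bounded, and that
\[
0\leq I-a_{CC}\rho\leq h:=a_{CH}\max\Big(\rho_H(0),\ \max\frac{r_H}{a_{HH}d_H}\Big).
\]
In particular $a\geq g-C\rho$, where $g:=v_0r-u_1^{max}\mu-hd$. The positive constants $c,C$ may depend on the coefficients and initial data, but never on the control, $T$, $\e$ or $\beta_H$.

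We call the triple $(r,d,\mu)$ a \emph{tumor}. It is \emph{ordered} if
\begin{itemize}
\item[(O1)] $r,d\in C^2$, $r'\leq0$, $d'<0$, and for some $x_0$ the function $R$ is strictly increasing on $[0,x_0]$ and strictly decreasing on $[x_0,1]$;
\item[(O2)] $\mu/r$ is nonincreasing, and $m\geq m(x_0)>0$ on $[0,x_0]$.
\end{itemize}
Thus $\mu$ is nonincreasing, and the dose $r/\mu$ needed to stop growth is nondecreasing. Openness and density always refer to the uniform norm, relative to the set of ordered tumors.

For an ordered tumor, $m$ is nonincreasing on $[x_0,1]$, and for $x>x_0$ we may define
\[
W(x):=\frac{R(x_0)-R(x)}{m(x_0)-m(x)}\in\Big(0,\frac{R(x_0)}{m(x_0)}\Big].
\]
The advantage $G(x):=F(x)-F(x_0)$ of $x$ over $x_0$ satisfies
\begin{equation}\label{eq:G}
\begin{aligned}
G(x)&\leq v_0\,(R(x)-R(x_0))<0&&\text{for }x<x_0,\\
G(x)&=v\,(m(x_0)-m(x))\,(w-W(x))&&\text{for }x>x_0 .
\end{aligned}
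\end{equation}
An ordered tumor is \emph{responsive} if $g(x_0)<0<g(1)$, and \emph{refractory} if $g>0$ on $[x_0,1]$.

\subsection{The Optimal Control Problems}

The complete problem \OCP{} is to minimize $\rho_C(T)$ under the constraints
\begin{equation}\label{eq:constraints}
\frac{\rho_H}{\rho_H+\rho_C}\geq\theta_{HC},\qquad \rho_H\geq\theta_H\rho_H(0)\qquad\text{on }[0,T].
\end{equation}
We denote its infimum by $\mathcal C_\e(T)$. The simplified problem \OCPs{} is obtained by removing~\eqref{eq:constraints} and taking $a_{CH}=0$, so that $h=0$. For $\e=0$ it is the problem $(\textbf{OCP}_{\mathbf 0})$ of~\cite{OP}. Our upper bounds for \OCP{} use the following tolerance assumption.
\begin{itemize}
\item[(T)] There are $\bar u\in(0,u_1^{max}]$ and $\bar R>h/v_0$ such that~\eqref{eq:constraints} holds at all times whenever $\max R<\bar R$, $u_1\leq\bar u$ and $u_2\equiv u_2^{max}$.
\end{itemize}

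\begin{remark}\label{rq:data}
The tumor of~\cite{OP} is
\[
r=\frac3{1+x^2},\qquad d=\frac{1-0.3x}2,\qquad \mu=\Big(\frac{0.9}{0.49+0.6x^2}-1\Big)_+,
\]
with $v_0=1/6$ and $u_1^{max}=2$. It is ordered and responsive, with $x_0\approx0.162$ and $R(x_0)\approx6.145$. For the second part of (O2), note that $\mu-m(x_0)d$ is concave on $[0,x_0]$ and positive at $0$. Moreover $r-R(x_0)d$ decreases on $[x_0,1]$.

The other data of~\cite{OP}, where $\theta_{HC}=0.4$ and $\theta_H\leq0.75$, satisfy (T) with $h<0.031$, $\bar u=0.1$ and $\bar R=7$, for all diffusion rates. Indeed, under these doses $\rho_C\leq7/6$ and $I_H\leq3.1$. The bracket $a_H$ in the equation for $n_H$ then satisfies, for $x\leq1/2$,
\[
a_H(x)-a_H(1-x)\geq(1-2x)(0.57-0.05I_H-0.56u_1)\geq0 .
\]
The initial datum is symmetric about $1/2$, so the maximum principle gives $n_H(x)\geq n_H(1-x)$ for $x\leq 1/2$. Hence
\[
2\rho_H'\geq\int_0^1\big(a_H(x)+a_H(1-x)\big)n_H\,dx\geq(2.14-0.95I_H-0.82u_1)\rho_H .
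\]
This is positive when $\rho_H\leq2.025=0.75\rho_H(0)$. Thus $\rho_H\geq2.025$, and~\eqref{eq:constraints} follows.
\end{remark}

\subsection{Previous Results}

For $\beta_H=\beta_C=0$, the problem \OCP{} was analyzed in~\cite{PCLT} among controls which are constant except on a short final interval. Theorem~1 of~\cite{OP} states that for $\e=0$ the optimal controls of \OCPs{} are \emph{one-switch}:
\begin{equation}\label{eq:oneswitch}
u_1=u_1^{max}\,\mathbf 1_{[t_1,T]},\qquad u_2=u_2^{max}\,\mathbf 1_{[t_2,T]} .
\end{equation}
With diffusion, optimal controls were computed numerically in~\cite{OP}, and in~\cite{Almeida} for a related model with explicit solutions. Intermittent dosing can be optimal in two-type models where the drug induces tolerance~\cite{Gunnarsson}. There is no such induction in~\eqref{eq:model}.

\section{The Limit of Weak Epimutations}\label{sec:limit}

In Sections~\ref{sec:limit} and~\ref{sec:priming} we assume $g(1)>0$. The tumor need not be ordered unless we say so.

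\subsection{Uniform Estimates}

\begin{lemma}\label{lem:est}
The following holds for small $\e\geq0$ and every control.
\begin{itemize}
\item[(a)] $\e|\partial_x\log n|\leq C$ and $\big|\log n(t,x)-\int_0^ta(t',x)\,dt'\big|\leq C(1+\e^2t^3)$.
\item[(b)] Suppose that $0<y\leq1$ and $g>0$ on $[y,1]$. There are a constant $c_*>0$ and a function $Y\leq\rho$ such that $Y(t)\geq\max(ce^{-Ct},e^{-C/\e})$, and $Y'\geq cY$ whenever $Y\leq c_*$ and $\int_0^yn\,dx\leq c_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $z=L(2-x)n-\e\partial_xn$ satisfies
\[
\partial_tz-\e^2\partial_{xx}z-(a-2\e L)z=\e\big(2L^2(2-x)-\partial_xa\big)n .
\]
For large $L$, the right-hand side and the initial and boundary values are nonnegative. Hence $z\geq0$. The opposite bound on $\partial_xn$ follows by changing $x$ into $1-x$.

Extend all functions of $x$ evenly and $2$-periodically. With $B$ a Brownian motion and $X=x+\sqrt2\e B$, the Feynman--Kac formula reads
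\begin{equation}\label{eq:FK}
n(t,x)=\mathbb E\Big[n(0,X_t)\exp\int_0^ta(t-t',X_{t'})\,dt'\Big].
\end{equation}
The exponent differs from $\int_0^ta(t',x)\,dt'$ by at most $Q=C\e t\sup_{[0,t]}|B|$. We conclude since $\mathbb Ee^Q\leq4e^{C\e^2t^3}$ and $\mathbb Ee^{-Q}\geq1/\mathbb Ee^Q$.

(b) Choose $y'\in(0,y)$ with $g>0$ on $[y',1]$, and put
\[
Y(t)=\int_{y'}^1n(t,x)\sin\frac{\pi(x-y')}{2(1-y')}\,dx .
\]
Two integrations by parts give $Y'\geq(\min_{[y',1]}g-C\e^2-C\rho)Y$. The claims follow from the three bounds $\rho\leq C$, $\rho\leq Ce^{C/\e}Y$ (by (a)), and $\rho\leq CY+\int_0^yn\,dx$.
\end{proof}

\subsection{Limit Trajectories}

Take positive $\e_k\to0$, arbitrary controls and values of $\beta_H$, and times $t_k$ with $\e_kt_k\to\sigma\in(0,\infty]$. We use the slow time $s=\e_k(t-t_k)$ and put $\varphi_k=\e_k\log n_k$.

\begin{lemma}\label{lem:limit}
Along a subsequence, $(u_k,v_k,I_k)$ converges weakly-$*$ to some $(u,v,I)$, and $\varphi_k$ converges locally uniformly on $(-\sigma,\infty)\times[0,1]$ to a Lipschitz function $\varphi$ with $-C\leq\varphi\leq0$. If $\sigma<\infty$, then $\varphi(-\sigma,\cdot)=0$. With $F=vR-um$ and $a=d(F-I)$, we have for $s<s'$
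\begin{equation}\label{eq:LO}
\varphi(s',x)=\max_{\gamma(s')=x}\Big\{\varphi(s,\gamma(s))+\int_s^{s'}\Big(a(\tau,\gamma(\tau))-\frac{\dot\gamma(\tau)^2}4\Big)d\tau\Big\},
\end{equation}
where $\gamma$ ranges over $H^1$ paths in $[0,1]$. Finally, $I\leq h$ for almost every $s$ such that $\max\varphi(s,\cdot)<0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:est} and the bound on $\rho$, the $\varphi_k$ are uniformly Lipschitz in $x$ and $-C\leq\varphi_k\leq o(1)$. Formula~\eqref{eq:FK}, started at time $s$, gives
\[
|\varphi_k(s',x)-\varphi_k(s,x)|\leq C(s'-s+\e_k).
\]
Compactness and the initial value follow.

In slow time, \eqref{eq:FK} has the form $\varphi_k(s',x)=\e_k\log\mathbb E\exp\big(\mathcal F_k(x+\sqrt{2\e_k}B)/\e_k\big)$. For a fixed bounded continuous functional $\mathcal F$, this expression tends to the maximum of $\mathcal F(\gamma)-\int\dot\gamma^2/4$ over paths issued from $x$, by the theorems of Schilder and Varadhan~\cite[Theorems 5.2.3 and 4.3.1]{DZ}. Our $\mathcal F_k$ are uniformly bounded and uniformly Lipschitz. They converge pointwise, because $a$ is linear in $(u,v,I)$, and hence uniformly on compact sets. By exponential tightness we may replace them by their limit. Reversing time and folding paths into $[0,1]$ gives~\eqref{eq:LO}.

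Near a time where $\max\varphi<0$, we have $\rho_k\to0$ uniformly, so $I\leq h$.
\end{proof}

We call such a limit a \emph{limit trajectory}. The expression in braces in~\eqref{eq:LO} is the \emph{action} of $\gamma$, and a maximizer is a \emph{lineage} of $x$. Actions are nonpositive, and restrictions of lineages are lineages. A zero of $\varphi(s,\cdot)$ is a \emph{resident} at time $s$. A time is \emph{regular} if it is a Lebesgue point of $(u,v,I)$; if it has no resident, then $I\leq h$ there. Doses $(u,v)$ are \emph{mild} if $\min(vR-um)>h$. On an interval $[s,s+\tau]$ we will often use that
\begin{equation}\label{eq:short}
\text{action of }\gamma\ \leq\ \varphi(s,\gamma(s))+\tau\sup a-\frac{(\osc\gamma)^2}{4\tau}.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $q\in L^\infty(s_1,s_2)$ and $\omega\geq0$. Let $Z\subset[s_1,s_2)$ be nonempty and contain almost every point of $\{q\leq0\}$. If $\int_s^{s'}q\leq\omega(s'-s)$ for all $s\in Z$ and $s'\in(s,s_2]$, then $\int_{\inf Z}^{s_2}q_+\leq\omega(s_2-\inf Z)$.
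\end{lemma}

\begin{proof}
The hypothesis extends to $s\in\overline Z$, so $q\leq\omega$ a.e.\ on $\overline Z$. Each component of $(\inf Z,s_2)\setminus\overline Z$ has its left endpoint in $\overline Z$, and $q=q_+$ a.e.\ on it. It remains to add up.
\end{proof}

\begin{lemma}\label{lem:prop}
Every limit trajectory has the following properties.
\begin{itemize}
\item[(a)] $d(x)\int_s^{s'}(F(\cdot,x)-I)\leq\varphi(s',x)-\varphi(s,x)\leq-\varphi(s,x)$ for $s<s'$.
\item[(b)] If $\gamma$ is a lineage of a resident at time $s'$, then $\int_s^{s'}a(\cdot,\gamma)\geq0$ for $s<s'$. At a regular time $s$, every resident $x$ satisfies $F(s,x)=I(s)$.
\item[(c)] If the doses take finitely many values on $(-\sigma,s')$, all of them mild, there is a resident at every time $s\leq s'$.
\item[(d)] Let the doses be constant on $(s_1,s_2)$, and suppose that $h=0$ or that there is always a resident. Then $I$ is nondecreasing there, and $0\leq\max F-I(s)\leq C/(s-s_1)$.
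\end{itemize}
\end{lemma}

\begin{proof}
A constant path gives (a), and $\varphi\leq0$ gives the first part of (b). At a regular time, these two inequalities on shrinking intervals yield $F(s,x)\leq I(s)$ and $F(s,x)\geq I(s)$.

In (c), $\max\varphi$ grows at least linearly on an interval without residents. A maximal such interval can therefore start neither at a finite time nor at $-\infty$.

In (d), fix a regular time $s_0$; if $h=0$ we may assume $I(s_0)>0$. Let $q=I(s_0)-I$. At every regular time $s\geq s_0$ with $q(s)\leq0$ there is a resident, so (a) and (b) give $\int_s^{s'}q\leq0$. By Lemma~\ref{lem:cover}, $I\geq I(s_0)$ a.e.\ after $s_0$. Finally $I\leq\max F$, by (b) and because $F(1)>h$. The rate follows from (a) at a maximizer of $F$.
\end{proof}

\section{The Priming Procedure}\label{sec:priming}

\subsection{General Principle}

Fix $v\in[v_0,1]$ and a mild dose $u_*$ such that $F_*=vR-u_*m$ has a unique maximizer $x_*$. We define
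\begin{equation}\label{eq:Phi}
V_*=d\,(F_*(x_*)-F_*),\qquad \Phi_*(x)=-\Big|\int_{x_*}^x\sqrt{V_*}\Big| ,
\end{equation}
and we write $V_0,\Phi_0$ when the dose is $0$. We will use the classical fact (see e.g.~\cite{NR}) that
\begin{equation}\label{eq:relax}
\min_{\gamma(0)=y,\ \gamma(S)=x}\ \int_0^S\Big(V_*(\gamma)+\frac{\dot\gamma^2}4\Big)\ \longrightarrow\ -\Phi_*(y)-\Phi_*(x)
\end{equation}
uniformly as $S\to\infty$. Indeed, a path of bounded cost must come close to $x_*$, and the integrand is at least $|\dot\gamma|\sqrt{V_*}$. Conversely, one can travel at speed $2\sqrt{V_*+\omega}$ with $\omega$ small, and wait at $x_*$.

Let $U$ be a piecewise constant schedule of mild doses on $[0,S]$, let $u_\sharp\leq u_1^{max}$, and let $\tau>0$. The associated \emph{primed control} on $[0,T]$ consists of
\begin{itemize}
\item the doses $(u_*,v)$ until time $T-(S+\tau)/\e$;
\item the doses $(U,v)$, run in slow time, for a duration $S/\e$;
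\item the doses $(u_\sharp,v_0)$ for the remaining duration $\tau/\e$.
\end{itemize}
The effect of the last phase is measured by
\[
\Psi_\tau(y)=\max_{\gamma(0)=y}\int_0^\tau\Big((v_0r-u_\sharp\mu)(\gamma)-\frac{\dot\gamma^2}4\Big).
\]

\begin{proposition}\label{prop:transfer}
There is a unique limit trajectory $\varphi^U$ on $[0,S]$ with doses $(U,v)$, with $\varphi^U(0,\cdot)=\Phi_*$, and with a resident at every time. Put $K=\max(\varphi^U(S,\cdot)+\Psi_\tau)$ and let $\zeta>0$. For every tumor close enough to the given one in the uniform norm, there is $C$ such that the primed control gives
\[
\rho(T)\leq e^{(K+\zeta)/\e}\qquad\text{for all small $\e>0$ and all $T\geq C/\e$.}
\]
If $v_0r<u_\sharp\mu$ at all residents of $\varphi^U(S,\cdot)$, then $K<0$ for small $\tau$.
\end{proposition}

\begin{proof}
Consider a tumor within distance $\omega$ of the given one. Let $(\tilde\varphi,\tilde I)$ be a limit trajectory of its primed controls, with $s=0$ at the start of $U$. By Lemma~\ref{lem:prop}(c),(d), for any $S_1$ we have $|\tilde a+V_*|\leq C\omega$ on $[-S_1,0]$ once $\sigma$ is large enough. By~\eqref{eq:LO} and~\eqref{eq:relax}, the difference $\tilde\varphi(0,\cdot)-\Phi_*$ is constant up to an error $o_{S_1\to\infty}(1)+CS_1\omega$. Both functions have maximum $0$. Therefore
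\[
\omega':=\omega+\|\tilde\varphi(0,\cdot)-\Phi_*\|_\infty
\]
is as small as we wish if we choose $S_1$ large, then $\omega$ small, then $\sigma$ large. Taking the given tumor and $\sigma=\infty$ proves the existence of $(\varphi^U,I)$.

Let $J(s)=\int_0^s(\tilde I-I)$. Comparison with constant paths shows that the lineages of both trajectories are bounded in $H^1$. For such a path, the two actions on $[0,s]$ differ by $\int_0^sd(\gamma)J'+O(\omega')$. Integration by parts gives
\[
|\varphi^U(s,x)-\tilde\varphi(s,x)-d(x)J(s)|\leq C\big(\omega'+\|J\|_{L^2(0,s)}\big).
\]
Evaluating at a resident of each trajectory, we bound $|J(s)|$ by a multiple of the right-hand side. Gronwall's lemma yields $|J|+|\varphi^U-\tilde\varphi|\leq C\omega'$, and in particular uniqueness.

In the last phase $\tilde I\geq0$, so $\max\tilde\varphi(S+\tau,\cdot)\leq K+C\omega'<K+\zeta$. This holds for every limit trajectory with $\sigma$ large, which proves the bound on $\rho(T)$.

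For the last claim, choose neighborhoods $\mathcal N'\Subset\mathcal N$ of the set of residents with $v_0r-u_\sharp\mu\leq-c$ on $\mathcal N$. Paths which stay in $\mathcal N$ contribute at most $-c\tau$ to $K$. By~\eqref{eq:short}, so do paths which start outside $\mathcal N'$, or go from $\mathcal N'$ out of $\mathcal N$, if $\tau$ is small.
\end{proof}

\subsection{Overshoot of Sensitivity During a Holiday}

We now take an ordered tumor with $0<x_0<1$, and we assume that
\begin{itemize}
\item[(J)] $w_c:=\inf W<\liminf_{x\downarrow x_0}W(x)$, and the dose $vw_c$ is mild and less than $u_1^{max}$.
\end{itemize}
By~\eqref{eq:G}, this means that when the dose is raised from zero, the first phenotype to displace $x_0$ is at a positive distance from it.

\begin{proposition}\label{prop:overshoot}
Under {\rm (J)}, there are $S,\eta>0$ and doses $u_*$ arbitrarily close to $vw_c$ for which the trajectory $\varphi=\varphi^U$ with $U\equiv0$ satisfies:
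\begin{itemize}
\item[(a)] all residents at time $S$ lie in $[0,x_0-\eta]$;
\item[(b)] $\varphi(S,y)<\Phi_0(y)$ for all $y\geq x_0$.
\end{itemize}
The number $\eta$ does not depend on the values of $\mu$ on $[0,x_0)$.
\end{proposition}

\begin{proof}
\textit{Step 1: the primed profile.} Choose $w'>w_c$ and $\ell>0$ with $W\geq w'$ on $(x_0,x_0+\ell]$. Let $u_*=vw$ with $w_c<w<(w_c+w')/2$. By~\eqref{eq:G}, the maximizers of $F_*$ lie beyond $x_0+\ell$, and
\[
\omega:=\max F_*-F_*(x_0)\leq m(x_0)(w-w_c).
\]
The convex function $w\mapsto\max(R-wm)$ is differentiable outside a countable set. At a point of differentiability, all maximizers have the same $m$, hence the same $R$, hence coincide. We choose such a $w$, close enough to $w_c$ for $u_*$ to be a mild dose.

Applying~\eqref{eq:G} on $[x_0,x_0+\ell]$, we get $\Phi_*(x_0)\leq-D$, where $D>0$ is independent of $w$ and of $\mu|_{[0,x_0)}$. The function $\Phi_*$ increases on $[0,x_0]$, and $V_*\leq V_0+\omega d$ on $[x_0,1]$. Hence
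\begin{equation}\label{eq:flat}
\Phi_*(y)+\Phi_0(y)\leq\Phi_*(x_0)+\kappa\quad\text{for all }y,\qquad \kappa:=\sqrt{\omega d(0)} .
\end{equation}
We can make $\kappa$ as small as we like, and we assume $\kappa\leq D/4$. All the constants below depend only on $r,d,v,D$.

\medskip\noindent
\textit{Step 2: the rebound favors the left of $x_0$.} During the holiday,
\[
a=d\,\Delta-V_0,\qquad \Delta(s):=vR(x_0)-I(s)\in[0,R(x_0)].
\]
Choose $\zeta>0$ with $\Phi_0(x_0+2\zeta)\geq-D/4$. Then $\Phi_*\leq-D/2$ on $[0,x_0+2\zeta]$. By~\eqref{eq:short}, there is no resident in $[0,x_0+\zeta]$ up to some time $s_1>0$. Thus $\Delta\geq c$ on $[0,s_1]$, by Lemma~\ref{lem:prop}(b).

Consider the path $\gamma(s)=x_0-p\min(s,s_1-s)_+$ with $p>0$ small. Since $d'<0$, we have $\int(d(\gamma)-d(x_0))\Delta\geq cp$, whereas $\int(V_0(\gamma)+\dot\gamma^2/4)\leq Cp^2$. The action of this path is nonpositive. Fixing $p$, we find $\xi>0$ such that
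\begin{equation}\label{eq:gain}
\Phi_*(x_0)+d(x_0)\int_0^S\Delta\leq-4\xi\qquad\text{for all }S\geq s_1 .
\end{equation}
Take $\kappa\leq\xi$, and take $S$ so large that the error in~\eqref{eq:relax}, written for $V_0$, is at most $\xi$. By~\eqref{eq:flat} and~\eqref{eq:gain}, a lineage $\gamma$ of any $y$ on $[0,S]$ satisfies
\begin{equation}\label{eq:lineage}
\varphi(S,y)\leq\Phi_0(y)-2\xi+\int_0^S\big(d(\gamma)-d(x_0)\big)\Delta .
\end{equation}

\medskip\noindent
\textit{Step 3: proof of (a).} If $y$ is a resident, the integral in~\eqref{eq:lineage} is at least $2\xi$. So $\gamma$ visits $[0,x_0-\eta_1]$, for a constant $\eta_1\in(0,x_0)$. Let $s_2$ be the time of its last visit. We may assume $s_2<S$.

On $[s_2,S]$ we have $\gamma\leq x_0$. Otherwise, replacing $\gamma$ by $\min(\gamma,x_0)$ there would give a positive action, since $a(s,x)<a(s,x_0)$ for $x>x_0$. Put $z=x_0-\gamma\geq0$. The path maximizes the action with a free endpoint, so the Euler--Lagrange equation gives
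\[
\dot z(S)=0,\qquad \ddot z=2d'(\gamma)\Delta-2V_0'(\gamma)\leq Cz\quad\text{on }(s_2,S).
\]
Hence $z(s)\leq z(S)+C\int_s^S(\tau-s)z(\tau)\,d\tau$, and therefore $\eta_1=z(s_2)\leq z(S)\cosh(\sqrt CS)$. This is (a).

\medskip\noindent
\textit{Step 4: proof of (b).} Let $y\geq x_0$. If its lineage stays in $[x_0,1]$, we conclude by~\eqref{eq:lineage}. Otherwise, let $s'$ be the last time at which the lineage is at $x_0$. By Lemma~\ref{lem:prop}(a),
\[
\varphi(S,y)\leq\varphi(s',x_0)+d(x_0)\int_{s'}^S\Delta+\Phi_0(y)\leq\varphi(S,x_0)+\Phi_0(y),
\]
and $\varphi(S,x_0)<0$ by Step 3.
\end{proof}

\section{Results for the Simplified Problem}\label{sec:simple}

\begin{theorem}\label{th:generic}
Let $r,d$ satisfy {\rm (O1)} with $0<x_0<1$, and let $r-R(x_0)d$ be nonincreasing on $[x_0,1]$. Among the functions $\mu$ which make the tumor ordered and responsive, there is an open and dense set with the following property. For each of its elements there are $c,C>0$ such that, for all small $\e>0$ and all $T\geq C/\e$, the problem \OCPs{} satisfies
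\[
\inf_{\text{\rm one-switch controls}}\rho(T)\ \geq\ e^{c/\e}\inf_{\text{\rm all controls}}\rho(T).
\]
\end{theorem}

\begin{proof}
We use Section~\ref{sec:priming} with $v=1$ and $u_\sharp=u_1^{max}$, so that the potential in $\Psi_\tau$ is $g$. Since $g=r(v_0-u_1^{max}\mu/r)$, there is $x_1>x_0$ such that $g$ is negative and nondecreasing on $[0,x_1)$, and nonnegative on $[x_1,1]$. Using paths $\max(\gamma,y)$ and constant paths, we see that
\begin{equation}\label{eq:Psi}
\Psi_\tau\text{ is nondecreasing on }[0,x_1],\qquad \Psi_\tau\geq0\text{ on }[x_1,1].
\end{equation}
For $\tau>0$ and $y<x_0$ we even have $\Psi_\tau(y)<\Psi_\tau(x_0)$, because $g<g(x_0)$ on $[0,x_0)$. Define
\[
K_0=\min_{\tau\geq0}\ \max_{[0,1]}\,(\Phi_0+\Psi_\tau).
\]
The maximum is negative for small $\tau>0$, by Proposition~\ref{prop:transfer}, and it is at least $\Phi_0(1)+\tau g(1)$. So $K_0$ is negative, is attained at some $\tau_0>0$, and depends continuously on $\mu$.

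In Steps 1--3 we show that any limit trajectory of controls~\eqref{eq:oneswitch}, with final time $s=0$, satisfies
\begin{equation}\label{eq:K0}
\max\varphi(0,\cdot)\geq K_0 .
\end{equation}

\medskip\noindent
\textit{Step 1: reduction.} Let $s_1,s_2\in[-\sigma,0]$ be the limit switching times. Let $s_3\leq0$ be the last time with a resident. It exists because $\varphi(\cdot,1)$ is bounded, and grows at least linearly when there is no resident. After $s_3$ we have $I=0$ and $a\geq g$, so
\[
\max\varphi(0,\cdot)\geq\max\big(\varphi(s_3,\cdot)+\Psi_{|s_3|}\big).
\]
By~\eqref{eq:Psi}, we may assume that all residents at time $s_3$ lie in $[0,x_1)$. Lemma~\ref{lem:prop}(b) then forces $s_3\leq\max(s_1,s_2)$. By~\eqref{eq:Psi} again, it is enough to find a resident $\bar x$ at time $s_3$ with
\begin{equation}\label{eq:tail}
\varphi(s_3,\cdot)\geq\Phi_0\quad\text{on }[\bar x,1].
\end{equation}
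We call \emph{ray} a solution of $\dot\gamma=2\sqrt{V_0(\gamma)}$ in $[x_0,1]$. By~\eqref{eq:LO}, the function $\varphi-\Phi_0$ is nondecreasing along a ray as long as $a\geq-V_0$ on it.

\medskip\noindent
\textit{Step 2: the holiday.} Assume $s_1>-\infty$. Up to time $s_1$, the point $x_0$ is a resident and $I=vR(x_0)$. This follows from Lemma~\ref{lem:prop}(a),(b), starting at $-\sigma$ if $\sigma<\infty$, and using (d) near $-\infty$ otherwise. Hence $a=-vV_0\geq-V_0$. Following rays backward, we get $\psi:=\varphi(s_1,\cdot)\geq\Phi_0$ on $[x_0,1]$. This proves~\eqref{eq:tail} if $s_3=s_1$.

The function $\psi$ is also nonincreasing on $[x_0,1]$. Indeed, let $x_0<x<x'$, and replace a lineage $\gamma$ of $x'$ by $\min(\gamma,x)$. We start at $-\sigma$ if $\sigma<\infty$, and otherwise at a time when $\gamma\leq x$; such a time exists on long lineages because $\varphi$ is bounded. Since $V_0$ is nondecreasing on $[x_0,1]$, the action does not decrease.

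\medskip\noindent
\textit{Step 3: the cytotoxic drug alone.} Let $-\infty<s_1<s_3\leq s_2$. On $(s_1,s_3)$ we have $F=R-u_1^{max}m$. By Lemma~\ref{lem:prop}, $I$ is nondecreasing and $F(x_0)\leq I\leq\max F$. In particular $a(s,x)<a(s,x_0)\leq0$ for $x<x_0$, so residents lie in $[x_0,1]$. The function
\[
z(s)=\min\{x\geq x_0:\ F(x)\geq I(s)\}
\]
is nondecreasing.

We claim that $z(s)$ is a resident at every regular time $s$ which has one. Take a lineage $\gamma$ of a resident on $[s_1,s]$. Replace it by $\max(\gamma,x_0)$, and then by the nondecreasing rearrangement of that path. The action does not decrease. Indeed, monotone rearrangement preserves $\int dF(\gamma)$ and does not increase $\int\dot\gamma^2$~\cite{Kawohl}. It does not increase $\int d(\gamma)I$, by the Hardy--Littlewood inequality, and $\psi$ is nonincreasing. The new endpoint $X$ is thus a resident, and $F(X)=I(s)$. Let $y$ be the smallest maximizer of $F$ on $[x_0,X]$. Up to time $s$ we have $F(y)\geq I$, so $a(\cdot,y)\geq a(\cdot,x)$ for $x\in[y,X]$. Truncating the path at $y$ shows that $y$ is a resident. Hence $F(y)=I(s)$ and $y=z(s)$, as claimed.

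By Lemma~\ref{lem:prop}(b), residents at times in $(s_1,s_3]$ belong to $\{F\geq0\}$, which is an interval containing $1$. By (a), once there is such a resident, there is one at every later time up to $s_3$. Let $s_4$ be the infimum of these times. On $(s_1,s_4)$ we have $I=0$, so
\[
\varphi(s_4,\cdot)\geq\psi\geq\Phi_0\quad\text{on }\{F\geq0\}\cap[x_0,1].
\]
This proves~\eqref{eq:tail} if $s_4=s_3$. Otherwise $\bar x=z(s_3^-)$ is a resident. Follow backward the ray ending at a point $x>\bar x$ at time $s_3$. As long as $\gamma>z$,
\[
a(\cdot,\gamma)\geq d(\gamma)\big(F(\gamma)-F(z)\big)\geq d(\gamma)\big(R(\gamma)-R(z)\big)\geq-V_0(\gamma).
\]
Since $z$ is nondecreasing, the ray either meets the resident $z(s^+)$ at some time $s>s_4$, or reaches time $s_4$ in $\{F\geq0\}$. In both cases $\varphi\geq\Phi_0$ at that point, and~\eqref{eq:tail} follows.

If $s_1=-\infty$, then $I=\max F>0$ before $s_3$. The sets of residents at regular times are nonempty, compact and increasing, so some $\bar x\geq x_0$ is a resident at all times. The same rays apply with $z\equiv\bar x$. This completes the proof of~\eqref{eq:K0}.

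\medskip\noindent
\textit{Step 4: priming does better.} Suppose that (J) holds, and let $\varphi$ be given by Proposition~\ref{prop:overshoot}. For $y\geq x_0$, part (b) gives $\varphi(S,y)+\Psi_{\tau_0}(y)<K_0$. For $y<x_0$, the same follows from $\Psi_{\tau_0}(y)<\Psi_{\tau_0}(x_0)\leq K_0$. So $K<K_0$ in Proposition~\ref{prop:transfer}. Together with~\eqref{eq:K0} and the continuity of $K_0$, this proves the inequality of the theorem on a neighborhood of $\mu$.

\medskip\noindent
\textit{Step 5: density of {\rm (J)}.} Given $\mu$, put $k=\mu/r$. Let $k_\ell$ be equal to $k$ on $[0,x_0]$, to $k(x_0)$ on $[x_0,x_0+\ell]$, to $(1-\ell)k$ on $[x_0+2\ell,1]$, and affine in between. Then $\mu_\ell=rk_\ell$ tends uniformly to $\mu$ as $\ell\to0$, and it gives an ordered responsive tumor for small $\ell$. For this tumor $W=1/k(x_0)$ on $(x_0,x_0+\ell]$, whereas $W(x_0+2\ell)=O(\ell)$ because $R'(x_0)=0$. Hence (J) holds for small $\ell$.
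\end{proof}

\section{Results for the Complete Problem}\label{sec:full}

\subsection{Failure of Escalating Controls}

Let $w_\dagger=\sup W$, with $w_\dagger=0$ if $x_0=1$. A control is \emph{escalating} on an interval if $\min(w,w_\dagger)$ is nondecreasing there. Constant and one-switch controls are escalating. So is any phase with $u_1=0$ followed by any phase with $w\geq w_\dagger$.

\begin{theorem}\label{th:nogo}
For every ordered refractory tumor there is $c>0$ such that the following holds for all small $\e\geq0$. If a control is escalating on $[0,t_1]$, where $t_1\geq0$, then
\[
\rho(t)\geq c\qquad\text{for all }t\leq t_1+c/\e .
\]
If $\e=0$, or if $x_0\in\{0,1\}$, then $\rho\geq c$ for all controls and all times.
\end{theorem}

\begin{proof}
If $x_0=0$, it suffices to write $\rho'\geq(\min g-C\rho)\rho$. If $x_0=1$, every control is escalating. So let $x_0>0$, and choose $y\in(0,x_0)$ with $g>0$ on $[y,1]$. By Lemma~\ref{lem:est}(b), it is enough to find a fixed $t_0$ such that
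\begin{equation}\label{eq:leftmass}
\int_0^yn(t,x)\,dx\leq c_*\qquad\text{for }t_0\leq t\leq t_1+c/\e .
\end{equation}

\noindent
\textit{Step 1: early times.} The function $A(t,x)=\int_0^ta$ is $Ct$-Lipschitz in $x$. Lemma~\ref{lem:est}(a) and the bound on $\rho$ give $A(t,x_0)\leq C(1+\e^2t^3)+\log(1+t)$. By~\eqref{eq:G}, we have $A(t,x)/d(x)\leq A(t,x_0)/d(x_0)-ct$ for $x\leq y$. Hence
\[
\log n(t,x)\leq-ct+C\big(1+\log(1+t)+\e^2t^3\big)\qquad\text{for }x\leq y .
\]
The inequality in~\eqref{eq:leftmass} therefore holds for all controls when $t_0\leq t\leq s_0/\e$, for suitable $t_0,s_0>0$. This settles the case $\e=0$.

\medskip\noindent
\textit{Step 2: later times.} Suppose that~\eqref{eq:leftmass} fails with arbitrarily small $c$ and $\e$. We obtain a limit trajectory with $\sigma\geq s_0$ and a resident in $[0,y]$ at time $0$. Its doses are escalating on $(-\sigma,0)$, by Helly's theorem applied to $\min(w_k,w_\dagger)$. Put
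\begin{equation}\label{eq:Delta}
\Delta=F(\cdot,x_0)-I,\qquad\text{so that}\quad a=d\,(G+\Delta).
\end{equation}
At a regular time, $\Delta=-G(x)$ for every resident $x$, and $\Delta\geq g(x_0)/d(x_0)>0$ if there is none. We will show that $\Delta\leq0$ a.e.\ just before time $0$. Then $a\leq-c$ near $[0,y]$, which contradicts Lemma~\ref{lem:prop}(b).

Let $Z$ consist of the regular times $s<0$ with $\Delta(s)\leq0$, together with $-\sigma$ if it is finite. At each $s\in Z$ there is a resident $x\geq x_0$ with $G(x)\geq0$; at $-\sigma$ we take $x_0$. By~\eqref{eq:G} and escalation, $G(x)$ stays nonnegative, so $\int_s^{s'}\Delta\leq0$ by Lemma~\ref{lem:prop}(a). If $Z\neq\emptyset$, we conclude by Lemma~\ref{lem:cover}.

If $Z=\emptyset$, then $\sigma=\infty$ and $\Delta>0$ a.e. By Lemma~\ref{lem:prop}(a), $\Delta$ is integrable and $\varphi(s,x_0)\leq\varphi(-1,x_0)<0$ for $s\leq-1$. Residents at those times thus stay away from $x_0$. So, for small $\omega>0$, every regular time $s<-1$ with $\Delta\leq\omega v$ has a resident $x>x_0$ with $G(x)/v\geq-\omega$. By~\eqref{eq:G} and escalation, this inequality persists. Such times occur arbitrarily far in the past, because $\Delta$ is integrable. Lemma~\ref{lem:cover}, applied to $q=\Delta-\omega v$, gives $\Delta\leq\omega$ a.e.\ on $(-\infty,-1)$. Letting $\omega\to0$ contradicts $\Delta>0$.
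\end{proof}

\subsection{Collapse of a Refractory Tumor}

\begin{theorem}\label{th:collapse}
Assume {\rm (T)}. Let $r,d$ satisfy {\rm (O1)} with $0<x_0<1$ and $h/v_0<R<\bar R$. There is a nonempty open set of functions $\mu$ which make the tumor ordered and refractory, and for each of which there are $c,C>0$ with
\begin{equation}\label{eq:collapse}
e^{-C/\e}\leq\mathcal C_\e(T)\leq e^{-c/\e}\qquad\text{for all small $\e>0$ and all $T\geq C/\e$.}
\end{equation}
The upper bound is achieved by a low cytotoxic dose, a holiday, and the dose $\bar u$, with $u_2\equiv u_2^{max}$.
\end{theorem}

\begin{proof}
The lower bound is in Lemma~\ref{lem:est}(b). Choose $w_1>0$ and $M$ with
\[
u_1^{max}\,\frac{R(x_0)-R(1)}{w_1}<v_0R(x_0)-h,\qquad M>R(x_0)\max\Big(\frac1{w_1},\frac{v_0}{\bar u}\Big).
\]
On $[x_0,1]$, define
\[
m=\frac{R-R(1)}{w_1}+q,\qquad q(x)=\min\big(\ell,\,(x_0+2\ell-x)_+\big),
\]
where $0<\ell<R(1)/w_1$ is small. Then $m<M$, and $m/R=1/w_1-(R(1)/w_1-q)/R$ is nonincreasing. Up to $O(\ell)$, the function $g/d$ is an affine function of $R$ which is positive at $R(1)$ and at $R(x_0)$. So $g>0$ on $[x_0,1]$.

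Moreover $W=w_1$ on $(x_0,x_0+\ell]$, and $W(x_0+2\ell)=O(\ell)$. We fix $\ell$ so small that
\[
w_c<w_1,\qquad v_0w_c<\bar u,\qquad v_0w_cM<v_0\min R-h .
\]
Every nonincreasing Lipschitz extension $m\leq M$ to $[0,1]$ now gives an ordered refractory tumor which satisfies (J) with $v=v_0$. The number $\eta$ of Proposition~\ref{prop:overshoot} is the same for all these extensions. We choose one with $m=M$ on $[0,x_0-\eta]$. Then $v_0r<\bar u\mu$ at all residents at time $S$. Proposition~\ref{prop:transfer} with $u_\sharp=\bar u$ gives the upper bound on a neighborhood of $\mu$, and the control is admissible by (T).
\end{proof}

\begin{remark}
By Theorem~\ref{th:nogo}, the condition $0<x_0<1$ is necessary and the time scale $1/\e$ is sharp. For these tumors, the class of controls studied in~\cite{PCLT} cannot bring $\rho$ below a fixed level.

By Remark~\ref{rq:data}, Theorem~\ref{th:collapse} applies to the data of~\cite{OP}, with small $\beta_C$ and only $\mu_C$ changed. One can take $w_1=4$, and the tumor built in the proof has $w_\dagger=4$. For that tumor, Theorem~\ref{th:nogo} also covers the three-arc strategy of~\cite{OP} with final arcs of any length, as long as $u_2=u_2^{max}$ and $u_1\geq u_1^{max}/3$ along them.
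\end{remark}

\subsection{Arbitrarily Many Treatment Cycles}

\begin{theorem}\label{th:cycles}
Assume {\rm (T)}. For every $N\geq1$ there is a nonempty open set of ordered refractory tumors with $\|d-1\|_\infty<1/N$ and the following property. For each of them there are $c,C>0$ such that~\eqref{eq:collapse} holds, whereas, for the same $\e$ and $T$,
\[
\rho(T)\geq c\qquad\text{for every control with }\ \operatorname{TV}(u_1)+\operatorname{TV}(u_2)\leq N .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: a model tumor.} Choose successively $f_0\in(h,v_0\bar R)$ and $m_0,M,p>0$ such that
\[
2u_1^{max}m_0<f_0-h,\qquad M>\max(m_0,f_0/\bar u),\qquad 3p<\bar u,\qquad 4pM<f_0-h .
\]
Put $b=pm_0$. Let $\delta>0$ be small in terms of $N$, let $P>0$ be small in terms of $\delta$, and put $\lambda=P^2$. We define $f=v_0R$ and $m$ as the piecewise affine functions with
\begin{gather*}
f(0)=f_0-\tfrac{\delta b}{100},\qquad f(\tfrac12)=f_0,\qquad f(1)=f_0-b,\\
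m(0)=m(\tfrac\lambda2)=M,\qquad m(\lambda)=m(\tfrac12)=m_0,\qquad m(1)=0,
\end{gather*}
and we take
\[
d(x)=1+\delta(1-x)+\delta(1-x/\lambda)_+ .
\]
The functions $r,d,m,m/f$ are nonincreasing, and $g>0$ on $[\lambda,1]$. The doses $u\leq3p$, $v=v_0$ are mild. Rounding off the corners of $d$ and $f$, with the maximum point of $f$ kept in $[1/2,1]$, gives ordered refractory tumors arbitrarily close to this model. We prove both claims for all ordered tumors close enough to it.

\medskip\noindent
\textit{Step 2: controls of bounded variation fail.} In this step, $c$ and $C$ do not depend on $\delta$, $P$, $N$ or on the nearby tumor. Consider a limit trajectory of controls of variation at most $N$. Then $\operatorname{TV}(w)\leq CN$ and $|a|\leq C$.

At a time $s$ with a resident we have $\varphi(s,x_0)\geq-C$. To see this, join $x_0$ by a straight path to a maximum point of $\varphi(s-1,\cdot)$, or use a constant path if $s-1\leq-\sigma$. When there is no resident, $\varphi(\cdot,x_0)$ increases at least linearly. Hence $\varphi(\cdot,x_0)\geq-C$ at all times.

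Define $\Delta$ by~\eqref{eq:Delta}. On an interval where $\osc w\leq\omega$, let $Z$ be the set of regular times with $\Delta\leq0$. At $s\in Z$ there is a resident $x\geq x_0$ with $G(x)\geq0$. By~\eqref{eq:G}, $G(x)\geq-C\omega$ on the rest of the interval, so $\int_s^{s'}\Delta\leq C\omega(s'-s)$ and Lemma~\ref{lem:cover} applies. Before $\inf Z$, or throughout if $Z$ is empty, we have $\int\Delta_+=\int\Delta\leq C$ by Lemma~\ref{lem:prop}(a). Up to endpoints, any interval splits into at most $1+CN/\omega$ such intervals. Therefore
\begin{equation}\label{eq:rebound}
\int_{-\tau}^0\Delta_+\leq C(1+N/\omega+\omega\tau)\qquad\text{for all $\omega>0$ and $0<\tau<\sigma$.}
\end{equation}

Suppose that $\sigma>\tau_1\geq 1$ and that there is a resident in $[0,1/10]$ at time $0$. Let $\gamma$ be a lineage of it on $[-\tau_1,0]$. Assume first that $\gamma$ visits $3/10$, for the last time at $-\tau$. Let $\tilde\gamma$ be the affine path from $3/10$ to $2/5$ on $[-\tau,0]$. We have $\gamma\leq3/10\leq\tilde\gamma<x_0$, hence $G(\gamma)\leq0$ and $0\leq d(\gamma)-d(\tilde\gamma)\leq3\delta$. It follows that
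\[
\int_{-\tau}^0\big((dG)(\tilde\gamma)-(dG)(\gamma)\big)\geq\int_{-\tau}^0d(\tilde\gamma)\big(F(\tilde\gamma)-F(\gamma)\big)\geq c\delta\tau .
\]
Also $\int(\dot\gamma^2-\dot{\tilde\gamma}^2)\geq3/(100\tau)$. The action of $\gamma$ is $0$ and that of $\tilde\gamma$ is nonpositive. By~\eqref{eq:rebound},
\[
c\delta\tau+\frac c\tau\leq3\delta\int_{-\tau}^0\Delta_+\leq C\delta(1+N/\omega+\omega\tau).
\]
With $\omega=c/(2C)$ this implies $\sqrt\delta\leq C'\delta N$, which is false for small $\delta$. We fix such a $\delta<1/(3N)$.

If $\gamma$ never visits $3/10$, the same comparison with $\tau=\tau_1$ gives $c\delta\tau_1/2\leq\|\varphi\|_\infty+C'N$. This is false if $\tau_1$ is large, depending on the tumor.

By compactness, $\int_0^{1/10}n(t,x)\,dx\to0$ as $\e\to0$, uniformly over these controls and over $t\geq(\tau_1+1)/\e$. By Lemma~\ref{lem:est}(b), the function $Y$ reaches $c_*$ within a further time $O(1/\e)$ and then stays above $c_*$. This proves the lower bound on $\rho(T)$.

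\medskip\noindent
\textit{Step 3: periodic dosing.} From now on constants may depend on $\delta$, and $o(1)$ refers to $P\to0$. We apply Proposition~\ref{prop:transfer} to the model tumor, with $v=v_0$, $u_\sharp=\bar u$ and $u_*=p(1+\delta/100)$. The function $F_*$ is increasing, so $x_*=1$, and
\[
V_*(x)=\frac{\delta b}{50}\,(1-x)\,d(x)\quad\text{on }[\lambda,1],\qquad |\Phi_*|\leq C_1,
\]
with $C_1$ independent of $P$. It suffices to find a schedule $U$, with values in $\{0,2u_*\}$, at the end of which all residents lie in $[0,\lambda/2]$.

Let $U$ first alternate between $0$ and $2u_*$ on intervals of length $P$, and write $\varphi=\varphi^U$. Fix $k\in(0,-\Phi_*(1/2))$, to be chosen in Step 4 independently of $P$. Put $S_1=8C_1/(\delta b)$. Let $s^*$ be the first time at which $\max_{[0,1/2]}\varphi=-k$, or $S_1$ if that comes earlier.

Set $J(s)=\int_0^s(I-f(1))$, which is nonnegative by Lemma~\ref{lem:prop}(a) at $x=1$. We have
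\[
a=-V_*-(U-u_*)\mu-dJ' .
\]
The primitive of $U-u_*$ is $O(P)$. Uniformly in $P$, lineages are bounded in $H^1$, and $d,\mu$ are Lipschitz on $[\lambda,1]$. If a lineage of $x$ stays in $[\lambda,1]$ during $[s',s]$, and $x'=\gamma(s')$, integration by parts therefore gives
\begin{multline}\label{eq:avg}
\varphi(s,x)+d(x)J(s)\leq\varphi(s',x')+d(x')J(s')-|\Phi_*(x)-\Phi_*(x')|\\
+C\big(P+\|J\|_{L^2(0,s)}\big).
\end{multline}

Suppose that $s\leq s^*$ and $J\leq\sqrt P$ on $[0,s]$. A lineage of a resident $x$ cannot visit $\lambda$, since~\eqref{eq:avg} from its last visit would give $0\leq-k+C\sqrt P$. So we may take $s'=0$, and
\[
J(s)-\Phi_*(x)\leq C\big(P+\|J\|_{L^2(0,s)}\big).
\]
By Gronwall's lemma and continuity, $J\leq CP$ on all of $[0,s^*]$. Residents thus satisfy $\Phi_*(x)\geq-CP$, and $I=f(1)+o(1)$ on $[0,s^*]$.

Consider the path which sits at $0$ when $U=0$ and at $\lambda$ when $U=2u_*$, and moves at unit speed in between. Each move costs $O(\lambda)=o(P)$. Over one period its action increases by at least
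\[
Pb\Big[(1+2\delta)\Big(1-\frac\delta{100}\Big)-(1+\delta)\Big(1+\frac{3\delta}{100}\Big)-o(1)\Big]\geq\frac{P\delta b}2 .
\]
Actions are nonpositive, so $s^*<S_1$. Applying~\eqref{eq:avg} from time $0$ or from the last visit to $\lambda$, we obtain for $x\geq\lambda$
\[
\varphi(s^*,x)\leq\max\Big(\Phi_*(x),\ -k-\int_\lambda^x\sqrt{V_*}\Big)+CP .
\]
Thus the maximum $-k$ over $[0,1/2]$ is attained at some $x^*=o(1)$. Moreover $\varphi(s^*,\cdot)\leq-c_0$ on $[1/4,3/4]$, where $c_0>0$ does not depend on $k$ or $P$.

\medskip\noindent
\textit{Step 4: the last holiday.} Set $U=0$ after $s^*$, and count time from $s^*$. By~\eqref{eq:short}, there is $\tau_2>0$, independent of $k$ and $P$, such that up to time $\tau_2$ every lineage of a resident stays in $[0,1/3]$ or in $[2/3,1]$. Let $s_1$ be the first time with a resident in $[0,1/3]$. Before $\min(s_1,\tau_2)$ we have $I\leq f(2/3)$, hence $f-I\geq b/4$ on $[0,1/2]$. Consequently $a$ is strictly decreasing in $x$ on $[0,1/2]$, and
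\[
a(s,0)\geq b/4,\qquad a(s,0)-a(s,\lambda/2)\geq\delta b/8 .
\]
The path which goes from $x^*$ to $0$ at unit speed and stays there has action $-k+\int a(s,0)\,ds+o(1)$. Hence $s_1\leq4k/b+o(1)$, and we fix $k$ so small that $s_1<\tau_2$. On the other hand $s_1\geq k/C$, by~\eqref{eq:short}.

A path which stays in $[\lambda/2,1/3]$ during $[0,s_1]$ has action at most
\[
-k+\int_0^{s_1}a(s,0)\,ds-\frac{\delta bs_1}8\leq o(1)-\frac{\delta bk}{8C}<0 .
\]
So a lineage of a resident in $[0,1/3]$ at time $s_1$ visits $[0,\lambda/2)$. This lineage is nonincreasing, for otherwise its running minimum would have a larger action. All residents at time $s_1$ therefore lie in $[0,\lambda/2)\cup[2/3,1]$.

After $s_1$, Lemma~\ref{lem:prop}(a),(d) gives $I\geq f(0)>f(2/3)$. At a regular time slightly larger than $s_1$, there is thus no resident in $[2/3,1]$. By continuity of $\varphi$, all residents then lie in $[0,\lambda/2)$, where $v_0r<\bar u\mu$. Proposition~\ref{prop:transfer} and (T) give the upper bound in~\eqref{eq:collapse} for all nearby tumors, and Lemma~\ref{lem:est}(b) gives the lower bound.
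\end{proof}

\section{Perspectives}\label{sec:persp}

Our results are asymptotic, and the exponents produced by the proofs are small. They do not contradict the simulations of~\cite{OP}, which concern one tumor at fixed epimutation rates. In particular, we do not decide whether that exact tumor belongs to the dense set of Theorem~\ref{th:generic}. The perturbations used there are small in the uniform norm, but not in $C^1$.

It would be useful to know how large the gain from priming can be at realistic rates, and whether it persists in finite populations, where exponentially rare phenotypes may be absent. Another open point is the extension of Theorem~\ref{th:generic} to \OCP{}, where priming also alters the healthy tissue.

Finally, the continuation method of~\cite{OP} starts from a one-switch control at $\beta=0$. For the tumors of Theorems~\ref{th:collapse} and~\ref{th:cycles}, this guess has the wrong structure once $T\sqrt\beta$ is large. Primed controls are natural additional starting points.

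\section{Conclusions}\label{sec:concl}

On times of order $1/\sqrt\beta$, weak epimutations enlarge what chemotherapy can achieve. When the drug-free optimum is interior and resistant cells respond less to competition, treatment followed by a holiday can select phenotypes which lose at every constant dose. Under the assumptions of Theorem~\ref{th:generic}, this makes one-switch controls exponentially suboptimal for generic drug sensitivities. Under the tolerance assumption (T), it also brings some refractory tumors down to an exponentially small size, and the number of cycles this requires can be arbitrarily large.

\end{document}
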